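# Exact Screening without a Marginal Signal Condition for Nonlinear Time Series with Reversible Markov Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of marginal screening assumes that every active regressor is marginally associated with the response. We show that serial dependence can make this assumption unnecessary. Suppose that the exogenous regressors come from a reversible diffusion or binary Markov system observed at a fixed frequency, and that the lags of the response enter through a separate additive term. If the instantaneous shocks to the regressors are uncorrelated, a weighted mean squared *partial* derivative of the joint regression function is determined by lagged fourth moments of the lag-adjusted response and *one* regressor. The regressors may be cross-sectionally dependent and may interact in any order. Under mixing, moment and smoothness conditions, with a bounded number of active regressors whose joint importance is bounded below, we recover the active set exactly in time linear in the dimension $p$, for $\log p\le n^{\delta_0}$ and any $\delta_0<1$. A linear programme handles diffusions with a constant, non-degenerate shock covariance. The estimation rate is polynomial for polynomial regression on Gaussian regressors. For general diffusions it is a power of $\log\log n$, which we show to be unavoidable for marginal rules. Finally, for independent Markov regressors satisfying an injectivity condition, and finite-state or analytic response mechanisms in which lags and regressors interact, we prove that a regressor is inactive if and only if its series is independent of the response series.

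*Keywords*: Carré du champ, interaction, nonparametric variable selection, reversible Markov process, sure independence screening, ultra-high dimensional time series.

# 1 Introduction

Let $Y_t$, $t=1,\ldots,n$, be a stationary series to be predicted from its lags $\mathbf Y_{t-1}=(Y_{t-1},\ldots,Y_{t-d})^\intercal$ and from exogenous regressors $\mathbf Z_t=(Z_{t1},\ldots,Z_{tp})^\intercal$. The order $d$ is fixed, while $p$ may be exponentially large in a power of $n$. Most of the paper concerns the model

$$Y_t=a(\mathbf Y_{t-1})+m(\mathbf Z_t)+\varepsilon_t, \tag{1.1}$$

where $m$ has no additive or index structure. Let $\mathcal S$ be the set of coordinates on which $m$ depends. If $\mathcal S$ is small and can be found, forecasting becomes a low-dimensional problem.

Screening looks for $\mathcal S$ one regressor at a time (Fan and Lv, 2008; Fan, Feng and Song, 2011; Yousuf, 2018). Chen, Li, Linton and Lu (2018) brought the idea to nonlinear dynamic models with Kernel Sure Independence Screening (KSIS). Their theorem retains the covariates whose marginal regression $\mathsf E(Y_t|Z_{tj})$ has a sufficiently large variance. That set need not contain $\mathcal S$: an active regressor may act only through an interaction, or its effect may be cancelled by a correlated regressor. Inactive regressors may also be ranked above active ones. These authors point out the difficulty caused by correlation, expect serial dependence to aggravate it, and propose an iterative remedy which they assess numerically.

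With independent observations, no fast general remedy is expected. Exhaustive search over sets of $s=|\mathcal S|$ regressors is consistent (Comminges and Dalalyan, 2012). However, the problem contains sparse parity with noise, for which the best known algorithms take time $p^{cs}$ (Valiant, 2015) and statistical query algorithms provably need such time (Blum *et al.*, 1994).

Our main objective is to show that time series are different. Suppose that $\mathbf Z_t$ is sampled at unit intervals from a reversible diffusion whose coordinates receive uncorrelated shocks with variances $A_{jj}$. Then

$$\theta_j=A_{jj}^2\,\mathsf E\big[\{\partial_jm(\mathbf Z_t)\}^2\big] \tag{1.2}$$

measures the effect of the $j$-th regressor with all the others held fixed. We prove that it is nevertheless a functional of the *bivariate* series $\{(Y_t-a(\mathbf Y_{t-1}),Z_{tj})\}$. The sampling interval does not shrink, and the stationary law and the drift are unknown. The results are as follows.

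1. Theorem 1 gives an explicit inversion formula with an error bound free of $p$.
2. Under the mixing, moment and smoothness conditions of Section 3, Theorems 2–4 give exact recovery of $\mathcal S$ for $\log p\le n^{\delta_0}$, $\delta_0<1$. The only signal condition is a lower bound on joint importance. The cost is linear in $p$ for uncorrelated shocks, and polynomial in $p$ for a constant, non-degenerate shock covariance. In neither case does the exponent depend on $s$.
3. Proposition 1 shows that our slow worst-case rate is of the right type for marginal rules.
4. Theorem 5 allows lags and regressors to interact. It requires independent Markov regressors with injective transition operators, and either finite state spaces or reversibility, compactness and analyticity in the lags.

The idea that temporal dependence can reveal interactions comes from learning theory. Bshouty *et al.* (2005) treat the uniform law on the hypercube, under a random walk and under independent resampling of coordinates. Cornacchia, Mikulincer and Mossel (2026) analyse gradient methods for random walk data. For dependent binary coordinates, Kanade and Mossel (2015) learn sparse functions and Gaitonde, Moitra and Mossel (2024) learn higher-order Markov random fields, in both cases from a record of every single-site update. The latter paper multiplies repeated local measurements to prevent cancellation of signs, a device that we also use. In our setting the regressors have an unknown dependent law, may be continuous, and may all move between two observations. To our knowledge, no polynomial-time selection guarantee with an exponent free of $s$ was available there.

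We also draw on continuous-time econometrics. High-frequency covariation measures local regression coefficients (Barndorff-Nielsen and Shephard, 2004). A reversible generator is identified from discrete observations of the full state (Hansen and Scheinkman, 1995; Gobet, Hoffmann and Reiß, 2004). The weights in (2.2) are those of Stanton (1997) and Fan and Zhang (2003). Our contribution is to combine these ideas so that one never conditions on the state, which would be impossible in dimension $p$.

Section 2 describes the methods and Section 3 gives their theory. Section 4 contains extensions, Section 5 gives two examples, and Section 6 concludes. All proofs are in the appendices.

# 2 Lagged covariation screening

In this section and the next, $a$ is known (for example, $a=0$), and we put $V_t=Y_t-a(\mathbf Y_{t-1})$. Section 4.1 treats unknown $a$.

## 2.1 *Joint importance*

Let $\{\boldsymbol\xi_h:h\in\mathbb R\}$ be a stationary Markov process with law $\pi$ and generator $L$ on $L^2(\pi)$. Its first $p$ coordinates at integer times form $\mathbf Z_t$, and any other coordinates are latent. Write $P=e^L$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$. The carré du champ and the energy (Bakry, Gentil and Ledoux, 2014) are

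$$\Gamma(f,g)=L(fg)-fLg-gLf,\qquad \mathcal E(f)=\lim_{h\downarrow0}\frac{\mathsf E\{f(\boldsymbol\xi_h)-f(\boldsymbol\xi_0)\}^2}{2h}.$$

Define

$$\Theta_{jk}=\langle\Gamma(m,z_j),\Gamma(m,z_k)\rangle,\qquad \theta_j=\Theta_{jj}.$$

We consider two kinds of dynamics. The first is a diffusion

$$d\boldsymbol\xi_h=\mathbf b(\boldsymbol\xi_h)\,dh+\bar{\mathbf A}^{1/2}d\mathbf W_h,\qquad \mathbf b=\tfrac12\bar{\mathbf A}\nabla\log\pi, \tag{2.1}$$

where $\pi$ is a smooth positive density and $\bar{\mathbf A}$ is constant and positive definite. Let $\mathbf A$ be the upper-left $p\times p$ block of $\bar{\mathbf A}$. Then $\Gamma(m,z_j)=(\mathbf A\nabla m)_j$, so

$$\boldsymbol\Theta=\mathbf A\mathbf M\mathbf A,\qquad \mathbf M=\mathsf E\big[\nabla m(\mathbf Z_t)\nabla m(\mathbf Z_t)^\intercal\big].$$

The second is a binary system with coordinates in $\{-1,1\}$, in which coordinate $j$ changes sign at a rate $r_j(\boldsymbol\xi)>0$ and no two coordinates change at the same instant. Then $\Gamma(m,z_j)=4r_j\partial_jm$, where $\partial_jm=(m|_{z_j=1}-m|_{z_j=-1})/2$.

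We say that the *shocks are uncorrelated* in a binary system, and in a diffusion with diagonal $\mathbf A$. In these cases $\theta_j>0$ if and only if $j\in\mathcal S$. This restricts the instantaneous noise only. Both $\mathbf Z_t$ and its one-step forecast errors may have dependent components.

## 2.2 *The LCS method*

**Step one: covariations.** Choose an integer $N\ge3$ and a function $\psi$, specified in Section 3. Put $g_j=\psi(z_j)$, $G_{tj}=\psi(Z_{tj})$ and $\beta_l=(-1)^{l+1}\binom Nl$. The forward and backward covariations are

$$U^{\pm}_{tj}=\sum_{l=1}^N\frac{\beta_l}{l}\,(V_{t\pm l}-V_t)(G_{t\pm l,j}-G_{tj}). \tag{2.2}$$

**Step two: screening.** Let $\nu=(1-\delta_0)/8$. For a series $X_t$, let $\mathsf{ave}(X_t)$ be the mean of its available values after clipping each to $[-n^{2\nu},n^{2\nu}]$. Set

$$\hat\Theta_{jk}=\mathsf{ave}\Big(\sum_{l=1}^N\beta_l\,U^-_{tj}U^+_{t+l,k}\Big),\qquad \hat{\mathcal S}=\{j:\hat\Theta_{jj}\ge\rho_n\}. \tag{2.3}$$

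We call this *Lagged Covariation Screening* (LCS). The decision on $j$ uses no other regressor, and the total cost is $O(npN)$.

## 2.3 *The LCS+LP method*

For a diffusion with correlated shocks, also compute

$$\hat A_{jk}=\mathsf{ave}\Big(\sum_{l=1}^N\frac{\beta_l}{l}(Z_{t+l,j}-Z_{tj})(Z_{t+l,k}-Z_{tk})\Big).$$

With $|\cdot|_1$ and $|\cdot|_\infty$ denoting entrywise norms, let

$$\hat{\mathbf M}\in\arg\min\big\{|\mathbf M'|_1:\ |\hat{\mathbf A}\mathbf M'\hat{\mathbf A}-\hat{\boldsymbol\Theta}|_\infty\le\lambda_n\big\},\qquad \tilde{\mathcal S}=\{j:\hat M_{jj}\ge\rho_n\}. \tag{2.4}$$

This is a linear programme of the type studied by Candès and Tao (2007) and Rosenbaum and Tsybakov (2010). It has $O(p^2)$ variables and constraints, whatever the order of the interactions in $m$.

# 3 The main theoretical results

## 3.1 *The inversion formula*

The model may change with $n$, but the constant $K\ge1$ below does not.

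**A1**. *The process $\{\boldsymbol\xi_h\}$ is stationary, Markov and reversible, with a strongly continuous semigroup on $L^2(\pi)$.*

**A2**. *The process $\{(Y_t,\boldsymbol\xi_t)\}$ is stationary and (1.1) holds, where $a$ is $K$-Lipschitz and $|a(\mathbf 0)|\le K$. The error $\varepsilon_t$ has mean zero given the whole path of $\boldsymbol\xi$ and $(Y_{t-1},Y_{t-2},\ldots)$. Given $\boldsymbol\xi_{t-1}$, the state $\boldsymbol\xi_t$ is independent of $(Y_{t-1},Y_{t-2},\ldots)$.*

**A3**. *The strong mixing coefficients of $\{(Y_t,\mathbf Z_t)\}$ satisfy $\alpha(k)\le Ke^{-k/K}$. The eighth moments of $Y_t$ and of each $Z_{tj}$ are at most $K$. For some fixed $0<\delta_0<1$, $\log p\le n^{\delta_0}$.*

**Remark 1**. A1 is the substantive restriction, and KSIS does not need it. It excludes several lags of the same exogenous series from $\mathbf Z_t$. A2 expresses exogeneity and allows conditional heteroskedasticity. If $Y_t$ is a function of $\boldsymbol\xi_t$ and an independent i.i.d. noise, the mixing bound in A3 follows from a spectral gap of $L$ bounded away from zero.

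Let $\Theta^{(N)}_{jk}=\sum_{l=1}^N\beta_l\mathsf E(U^-_{tj}U^+_{t+l,k})$. For $j=k$, this is a fixed linear combination of lagged fourth moments of $\{(V_t,G_{tj})\}$.

**Theorem 1**. *Suppose that A1 and A2 hold, $\mathsf EY_t^2<\infty$, and $m$, $g_j$, $mg_j$ are bounded and belong to the domain of $L$ for every $j$.*

*(i) As $N\to\infty$,*

$$\Theta^{(N)}_{jk}\longrightarrow\langle\Gamma(m,g_j),\Gamma(m,g_k)\rangle. \tag{3.1}$$

*(ii) Suppose also that $\|m\|_\infty$, $\|g_j\|_\infty$, $\|\Gamma(m,g_j)\|$ and the energies of $Lm$, $Lg_j$, $L(mg_j)$, $\Gamma(m,g_j)$ are at most $K_1$ for every $j$. Then the error in (3.1) is at most $C(\log N)^{-1/2}$, where $C$ depends only on $K_1$.*

**Remark 2**. The weights in (2.2) extrapolate the covariation to an infinitesimal interval, over which uncorrelated shocks separate the effect of one regressor from the effects of the others. The weights in (2.3) extrapolate the gap between the backward and forward windows to zero. The two windows then act as conditionally independent measurements of the same local derivative, and their product estimates its square.

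## 3.2 *Estimation and exact selection*

**A4**. *We have $|\mathcal S|\le s$, where $s\ge1$, and one of the following holds.*

*(D) The state follows (2.1), and $A_{jj}$, $\mathsf Eb_j^2$ and $\mathsf E(\nabla b_j^\intercal\bar{\mathbf A}\nabla b_j)$ are at most $K$ for $j\le p$. The number $s$ is fixed. The function $m$ and its partial derivatives up to order three are continuous and bounded by $K$.*

*(B) The state is a binary system with $r_j\le K$ and $\mathcal E(r_j)\le K$ for all $j$. The number $s$ is fixed and $|m|\le K$.*

*(G) The state follows (2.1) with $\pi=\mathsf N(\mathbf 0,\boldsymbol\Sigma)$, so that $\mathbf b(\boldsymbol\xi)=-\mathbf B\boldsymbol\xi$. The eigenvalues of $\mathbf B$ are at most $K$, and $m$ is a polynomial of degree at most a fixed $\kappa\ge1$. Here $s$ may diverge.*

**Remark 3**. With $\bar{\mathbf A}=\mathbf I$, case (D) bounds the first and second derivatives of $\log\pi$ in mean square, row by row. It imposes no parametric form. In case (B), the energy bound holds for a suitable $K$ if each rate depends on a bounded number of coordinates. The sampled processes in case (G) are the reversible Gaussian VAR(1) processes whose autoregressive matrix has eigenvalues in $[e^{-K},1)$.

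The choice of $\psi$ and the resulting approximation error $e_N$ are as follows.

| Case | $\psi(z)$ | $e_N$ |
|---|---|---|
| (D) | $T\tanh(z/T)$, with $T=(\log N)^{1/8}$ | $(\log N)^{-1/4}$ |
| (B) | $z$ | $(\log N)^{-1/2}$ |
| (G) | $z$ | $\varrho^N$, with $\varrho=1-e^{-(\kappa+1)K}$ |

From now on, constants and the meaning of "large $n$" depend only on $K$, $d$, $\delta_0$, and on $s$ in cases (D) and (B) or $\kappa$ in case (G).

**Theorem 2**. *Suppose that A1–A4 hold and $3\le N\le(\nu/5)\log n$. There is a constant $C_0$ such that, for large $n$, with probability at least $1-\exp(-n^{\delta_0})$,*

$$|\hat{\boldsymbol\Theta}-\boldsymbol\Theta|_\infty\le\epsilon_n:=C_0(e_N+n^{-\nu}),$$

*and in cases (D) and (G) also $|\hat{\mathbf A}-\mathbf A|_\infty\le\epsilon_n$.*

**Theorem 3**. *Under the conditions of Theorem 2, the following hold on the event described there.*

*(i) If the shocks are uncorrelated and $\epsilon_n<\rho_n\le\frac12\min_{j\in\mathcal S}\theta_j$, then $\hat{\mathcal S}=\mathcal S$.*

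*(ii) In case (D) or (G), let the smallest eigenvalue of $\mathbf A$ be at least $1/K$, let $\epsilon_n\le1$, and take $\lambda_n=C_1s\epsilon_n$ with $C_1$ a sufficiently large constant. Then*

$$\|\hat{\mathbf M}-\mathbf M\|_F\le4K^2s\lambda_n.$$

*If $4K^2s\lambda_n<\rho_n\le\frac12\min_{j\in\mathcal S}M_{jj}$, then $\tilde{\mathcal S}=\mathcal S$.*

**Remark 4**. The signal conditions concern partial derivatives of $m$, so all the marginal regressions may be constant. Inactive regressors are discarded even when their marginal association with $Y_t$ is strong. If the importances are bounded below and $s$ is fixed, a fixed $N$ suffices. In case (G), the largest admissible $N$ gives $\epsilon_n=O(n^{-\gamma})$ with $\gamma=\nu\min\{1,\log(1/\varrho)/5\}$, so the importances may decay polynomially.

Part (ii) places no bound on the largest eigenvalue of $\mathbf A$. It therefore accommodates factor models $\mathbf Z_t=\boldsymbol\Lambda\mathbf f_t+\mathbf u_t$, with $\mathbf f_t$ among the latent coordinates, and the factors need not be estimated.

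In case (D), the largest admissible $N$ gives only $\epsilon_n=O\{(\log\log n)^{-1/4}\}$. The iterated logarithm cannot be removed by another marginal statistic.

**Proposition 1**. *There are two sequences of models satisfying A1–A4(D), with $a=0$, $s=2$ and uncorrelated shocks, such that $\theta_1=0$ in the first and $\theta_1\ge c(\log\log n)^{-6}$ in the second, for a constant $c>0$, while the total variation distance between the two laws of $\{(Y_t,Z_{t1})\}_{t=1}^n$ tends to zero.*

# 4 Some extensions

## 4.1 *An unknown autoregressive function*

Let $\mathcal A$ be the class of functions allowed for $a$ in A2. For a set $\mathcal B$ of at most $s$ indices, let $\mathcal M(\mathcal B)$ be the class of functions of $\mathbf z_{\mathcal B}$ that obey the bounds on $m$ in case (D) or (B). By the Arzelà–Ascoli theorem, each class has a finite subset that approximates every member to within $\eta(1+|\mathbf x|^2)$ at every point $\mathbf x$. Call these subsets $\mathcal A_\eta$ and $\mathcal M_\eta(\mathcal B)$. Their sizes do not depend on $n$ or $p$.

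**Step 1**: For each $a'\in\mathcal A_\eta$, run LCS or LCS+LP with $a'$ in place of $a$. Keep the outputs that have at most $s$ elements.

**Step 2**: For each set $\mathcal B$ that was kept, compute

$$\hat r(\mathcal B)=\min_{a'\in\mathcal A_\eta,\ m'\in\mathcal M_\eta(\mathcal B)}\mathsf{ave}\big(\{Y_t-a'(\mathbf Y_{t-1})-m'(\mathbf Z_{t\mathcal B})\}^2\big).$$

**Step 3**: Return a smallest set among those whose $\hat r$ is within $\tau$ of the minimum.

**Theorem 4**. *Suppose that A1–A3 and A4(D) or A4(B) hold, and fix $\delta>0$. Assume either that the shocks are uncorrelated and $\min_{j\in\mathcal S}\theta_j\ge\delta$, or that case (D) holds with $\mathbf A\succeq K^{-1}\mathbf I$ and $\min_{j\in\mathcal S}M_{jj}\ge\delta$. There are tuning constants and a number $n_0$, depending only on $K,s,d,\delta,\delta_0$, such that for $n\ge n_0$ Steps 1–3 return $\mathcal S$ with probability at least $1-\exp(-n^{\delta_0})$. The cost is $O(np)$ in the first case. In the second it is $O(np^2)$ plus a bounded number of programmes of the form (2.4).*

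With this probability, any forecast built on the selected regressors coincides with the same forecast built on the true active set.

## 4.2 *Interactions between lags and regressors*

We now drop (1.1) and the continuous-time structure, and require independence across regressors instead. Write $\mathbf Z_t=(x_t,\mathbf u_t)$, where $x_t$ is the regressor being screened.

**B1**. *The series $\{x_t\}$ and $\{\mathbf u_t\}$ are independent stationary Markov chains, with strictly positive transition densities relative to their stationary laws $\pi_x$ and $\pi_u$. Let $P_u$ be the transition operator of $\{\mathbf u_t\}$.*

**B2**. *The process $\{(Y_t,\mathbf Z_t)\}$ is stationary. Given its past, $\mathbf Z_t$ follows the transition law in B1, and then $Y_t$ is drawn from a bounded density $q(y|x_t,\mathbf u_t,\mathbf Y_{t-1})$. For $e=(y,\mathbf y)\in\mathbb R^{d+1}$, the function $q_e(x,\mathbf u)=q(y|x,\mathbf u,\mathbf y)$ has a positive infimum, and $e\mapsto q_e$ is continuous in the supremum norm.*

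**B3**. *Either (a) $\mathbf u_t$ has finitely many states and $P_u$ is nonsingular; or (b) $P_u$ is self-adjoint, compact and injective on $L^2(\pi_u)$, and $e\mapsto q_e$ is real analytic in the supremum norm.*

**Theorem 5**. *Under B1–B3, the series $\{x_t\}$ and $\{Y_t\}$ are independent if and only if, for every $e$, $q_e(x,\mathbf u)$ is almost everywhere a function of $\mathbf u$ alone.*

**Remark 5**. Case (a) needs no reversibility. Case (b) includes Gaussian AR(1) regressors with non-zero coefficients and stationary models

$$Y_t=\sum_{k=1}^{k_0}f_k(\mathbf Z_t)h_k(\mathbf Y_{t-1})+\varepsilon_t,$$

with bounded measurable $f_k$, analytic $h_k$ and Gaussian errors.

Nonsingularity in (a) is necessary. Suppose $P_uw=0$ with $w\neq0$ and $|w|\le1$. Take $q=\phi(y)\{1+\frac12\chi(x)w(\mathbf u)\sin y\}$, where $\phi$ is the standard normal density and $\chi$ is non-constant with $|\chi|\le1$. Given the path of $x$ and the past of $(Y,\mathbf u)$, the response has density $\phi$. Thus $x$ is active and yet independent of $Y$.

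To screen, enumerate the pairs formed by the indicator of a rational rectangle for a block of $Y$ and such an indicator for the same block of a regressor. Allow repetitions, so that the $k$-th pair has block length at most $k$. Select $j$ if one of the first $\lceil\log n\rceil$ sample covariances exceeds $n^{-\nu/2}$ in absolute value.

**Corollary 1**. *Suppose that A3 holds, and that $\{(Y_t,\mathbf Z_{t\mathcal S})\}$ has a law not depending on $n$ and is independent of the other regressors. For each $j\in\mathcal S$, let B1–B3 hold with $x_t=Z_{tj}$ and $\mathbf u_t=\mathbf Z_{t,\mathcal S\setminus\{j\}}$, and let $q$ depend on $x$ in the sense of Theorem 5. Then this rule selects exactly $\mathcal S$ with probability tending to one.*

## 4.3 *Irreversible Gaussian regressors*

In the Gaussian case, persistence can replace reversibility.

**Proposition 2**. *In case (G), drop reversibility and let $d\boldsymbol\xi_h=-\mathbf B\boldsymbol\xi_h\,dh+\bar{\mathbf A}^{1/2}d\mathbf W_h$ be stationary with covariance $\boldsymbol\Sigma$. If*

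$$(\kappa+1)\|\boldsymbol\Sigma^{-1/2}\mathbf B\boldsymbol\Sigma^{1/2}\|_{\rm op}\le b_0<\log2,$$

*then Theorems 2 and 3 hold with $\varrho=e^{b_0}-1$ and with constants that also depend on $b_0$.*

# 5 Illustrative examples

**Example 5.1**. Let $(Z_{t1},Z_{t2})$ be Gaussian with unit variances and correlation $r\in(0,1)$. Take $\bar{\mathbf A}=\mathbf I$, $a=0$ and independent errors. If $m=z_1-rz_2$, then $Y_t$ is independent of the active regressor $Z_{t2}$, but $\theta_2=r^2$. If $m=z_1$, the inactive regressor has marginal regression $rz_2$, but $\theta_2=0$. LCS makes the correct decision in both cases.

Now keep the stationary law and $m=z_1-rz_2$, but take $\bar{\mathbf A}=2\boldsymbol\Sigma$. The whole series $\{Z_{t2}\}$ is then independent of $\{Y_t\}$. Hence the assumption of uncorrelated shocks cannot be dropped from Theorem 3(i). LCS+LP still recovers $M_{22}=r^2$.

**Example 5.2**. Let $Y_t=\pm1$ have conditional mean $m(\mathbf Z_t)=\frac12\prod_{j\in\mathcal S}Z_{tj}$, with binary regressors. For independent draws from the uniform law, $Y_t$ is independent of every set of regressors that does not contain $\mathcal S$. This is the noisy parity problem. For a binary system satisfying A1–A4, with any stationary law, $\theta_j=4\mathsf Er_j^2$ on $\mathcal S$ and $\theta_j=0$ elsewhere. If the rates are bounded below, LCS finds $\mathcal S$ in $O(np)$ operations.

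# 6 Conclusion

For the reversible regressors studied here, serial dependence makes joint importance visible in low-dimensional moments. Exact nonparametric selection is then possible without a marginal signal condition and without a search over interactions.

The guarantees are asymptotic, and we make no claim about small samples. In cases (D) and (B), the sample size required by our bounds is doubly exponential in a power of the inverse importance. Proposition 1 shows that this is unavoidable for marginal rules in case (D). We have not treated a diverging number of lags, or lag–regressor interactions together with cross-sectional dependence.

# Appendix A: Technical lemmas

Put $R=I-P$ and $L_N=-\sum_{k=1}^NR^k/k$. Let $\Gamma_N$ be defined like $\Gamma$, with $L_N$ in place of $L$.

**Lemma 1**. *We have*

$$\sum_{l=1}^N\beta_lP^l=I-R^N,\qquad \sum_{l=1}^N\frac{\beta_l}{l}(P^l-I)=L_N. \tag{A.1}$$

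*Under A1, $0\le R\le I$, $R^N\to0$ strongly, and*

$$\|R^NF\|^2\le\frac{2\mathcal E(F)}{\log N},\qquad \|(L-L_N)F\|\le\|R^NLF\|, \tag{A.2}$$

*where the second bound is for $F$ in the domain of $L$.*

**Proof**. The first identity is the binomial theorem. The two sides of the second, as polynomials in a scalar $\lambda$, vanish at $\lambda=1$ and have the common derivative $\{1-(1-\lambda)^N\}/\lambda$.

Under A1, $-L$ is self-adjoint and non-negative. Let $\sigma_F$ be its spectral measure at $F$, so that $\mathcal E(F)=\int\mu\,d\sigma_F(\mu)$. The operator $R$ corresponds to the multiplier $x=1-e^{-\mu}\in[0,1)$. This gives $0\le R\le I$ and, by dominated convergence, $R^NF\to0$.

If $\mu\ge\frac12\log N$, then $x^{2N}\le2\mu/\log N$. Otherwise $x\le\min(\mu,1-N^{-1/2})$, so $x^{2N}\le\mu e^{-\sqrt N}\le2\mu/\log N$. Integration gives the first bound. The second follows from

$$0\le\mu-\sum_{k=1}^N\frac{x^k}{k}=\sum_{k\ge1}\frac{x^{N+k}}{N+k}\le x^N\mu.\qquad\square$$

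**Lemma 2**. *Assume A3. Let $X_t$ be a fixed function of a moving window of $w\le C\log n$ consecutive values of $(Y,\mathbf Z)$, with $\mathsf EX_t^2\le Cn^\nu$. For large $n$,*

$$\mathsf P\big\{|\mathsf{ave}(X_t)-\mathsf EX_t|>(C+1)n^{-\nu}\big\}\le\exp(-n^{\delta_0+\nu}).$$

**Proof**. We use Theorem 1 of Merlevède, Peligrad and Rio (2009). For a centred sequence bounded by $H$ with $\alpha(k)\le e^{-2c_0k}$, the sum of $n_1\ge4$ terms exceeds $x$ in absolute value with probability at most

$$2\exp\Big\{-\frac{cx^2}{n_1H^2+Hx\log n_1\log\log n_1}\Big\},$$

where $c$ depends only on $c_0$.

Clipping changes the mean by at most $\mathsf EX_t^2/n^{2\nu}\le Cn^{-\nu}$. Split the clipped series into $2w$ subsequences according to $t$ modulo $2w$. Each has length $n_1\ge cn/\log n$ and mixing coefficients at most $\min(1/4,Ke^{-k/K})\le e^{-2c_0k}$, with $c_0=c_0(K)$.

Apply the inequality with $H=2n^{2\nu}$ and $x=n_1n^{-\nu}$. The exponent has magnitude at least $cn^{1-6\nu}/\log n=cn^{\delta_0+2\nu}/\log n$. A union bound over the subsequences finishes the proof. $\square$

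**Lemma 3**. *Under A1 and A4(D), the conditions on $m$ and $g_j$ in Theorem 1 hold for $g_j=\tanh(z_j/T)$, uniformly in $T\ge1$. Under A1 and A4(B), they hold for $g_j=z_j$. In both cases $K_1$ depends only on $K$ and $s$, and $\|Lm\|\le C$.*

**Proof**. In case (D), write $|\mathbf v|_A^2=\mathbf v^\intercal\bar{\mathbf A}\mathbf v$. For smooth compactly supported $F$, integration by parts gives $\mathcal E(F)=\frac12\mathsf E|\nabla F|_A^2$. Cutting off, mollifying and using the lower semicontinuity of $\mathcal E$ gives $\mathcal E(F)\le\frac12\mathsf E|\nabla F|_A^2$ for all $F\in C^1\cap L^2(\pi)$.

Each $F\in\{m,g_j,mg_j\}$ depends on a set $J$ of at most $s+1$ observed coordinates and has bounded derivatives up to order three. By Itô's formula it belongs to the domain of $L$, with

$$LF=\tfrac12\sum_{i,k\in J}A_{ik}\partial_i\partial_kF+\sum_{i\in J}b_i\partial_iF.$$

Hence

$$|LF|+|\nabla LF|_A\le C\Big\{1+\sum_{i\in J}\big(|b_i|+|\nabla b_i|_A\big)\Big\},$$

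and the right side is bounded in $L^2(\pi)$. The function $\Gamma(m,g_j)=\partial_jg_j\sum_{i\in\mathcal S}A_{ji}\partial_im$ is bounded, and so is the $|\cdot|_A$ norm of its gradient.

In case (B), a bounded function of at most $s+1$ coordinates has bounded energy. Both $LF$ and $\Gamma(m,z_j)$ are sums of at most $s+1$ products of such a function with a rate $r_i$. The claim follows from

$$\mathcal E(fg)^{1/2}\le\|f\|_\infty\mathcal E(g)^{1/2}+\|g\|_\infty\mathcal E(f)^{1/2}.\qquad\square$$

# Appendix B: Proofs of the main results

**Proof of Theorem 1**. By A2, for $t_1\ne t_2$ the mean of $V_{t_1}V_{t_2}$ given the path of $\boldsymbol\xi$ is $m(\mathbf Z_{t_1})m(\mathbf Z_{t_2})$. The variable $U^-_{tj}$ is linear in values of $V$ up to time $t$, and $U^+_{t+l,k}$ is linear in values after time $t$. We may therefore replace $V$ by $m(\mathbf Z)$ when computing $\Theta^{(N)}_{jk}$.

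Expanding the product gives

$$\mathsf E\big[\{f(\boldsymbol\xi_{l})-f(\boldsymbol\xi_0)\}\{g(\boldsymbol\xi_{l})-g(\boldsymbol\xi_0)\}\,\big|\,\boldsymbol\xi_0\big]=(P^l-I)(fg)-f(P^l-I)g-g(P^l-I)f. \tag{B.1}$$

By (A.1), after the replacement the mean of $U^+_{tj}$ given $\boldsymbol\xi_t$ is $\Gamma_N(m,g_j)(\boldsymbol\xi_t)$. By reversibility the same is true of $U^-_{tj}$. The Markov property and (A.1) now yield

$$\Theta^{(N)}_{jk}=\big\langle\Gamma_N(m,g_j),\,(I-R^N)\Gamma_N(m,g_k)\big\rangle. \tag{B.2}$$

Put $\gamma_j=\Gamma(m,g_j)$ and $\Delta_j=\|\Gamma_N(m,g_j)-\gamma_j\|$. Then

$$\Delta_j\le\|(L-L_N)(mg_j)\|+\|m(L-L_N)g_j\|+\|g_j(L-L_N)m\|. \tag{B.3}$$

Since $I-R^N$ is a contraction,

$$\big|\Theta^{(N)}_{jk}-\langle\gamma_j,\gamma_k\rangle\big|\le\Delta_j(\|\gamma_k\|+\Delta_k)+\|\gamma_j\|\big(\Delta_k+\|R^N\gamma_k\|\big). \tag{B.4}$$

By (A.2) and (B.3),

$$\Delta_j\le\|R^NL(mg_j)\|+\|m\|_\infty\|R^NLg_j\|+\|g_j\|_\infty\|R^NLm\|.$$

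Part (i) follows because $R^N\to0$ strongly. Part (ii) follows from the first bound in (A.2). $\square$

**Proof of Theorem 2**. We first bound the stochastic error. We have $|\psi(z)|\le|z|$ and $\sum_l|\beta_l|\le2^N$, and $V_t$ has a bounded eighth moment. By Hölder's inequality, every series averaged in $\hat{\boldsymbol\Theta}$ or $\hat{\mathbf A}$ has second moment at most $C64^N\le Cn^\nu$. Lemma 2 and a union bound over $2p^2$ entries show that all the estimates are within $Cn^{-\nu}$ of the unclipped means, with the stated probability. By (B.1), the mean for $\hat A_{jk}$ is $\mathsf E\Gamma_N(z_j,z_k)$. It remains to bound the biases.

*Case (B).* Apply Theorem 1(ii) and Lemma 3.

*Case (D).* Apply the same two results to $g_j/T$ and rescale. This gives

$$\big|\Theta^{(N)}_{jk}-\langle\Gamma(m,g_j),\Gamma(m,g_k)\rangle\big|\le CT^2(\log N)^{-1/2}.$$

Here $\Gamma(m,g_j)=\psi'(z_j)(\mathbf A\nabla m)_j$. The second factor is bounded, and $0\le1-\psi'(z)\le\min(1,z^2/T^2)$. So the inner product differs from $\Theta_{jk}$ by at most $CT^{-2}$. The choice of $T$ makes both errors $O(e_N)$.

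By (2.1), $z_k$ is in the domain of $L$, $Lz_k=b_k$, and

$$A_{jk}=\lim_{h\downarrow0}h^{-1}\mathsf E\{(\xi_{hj}-\xi_{0j})(\xi_{hk}-\xi_{0k})\}=-2\langle z_j,Lz_k\rangle.$$

Also $\mathsf E\Gamma_N(z_j,z_k)=-2\langle z_j,L_Nz_k\rangle$. By (A.2), the difference is at most $2\|z_j\|\|R^Nb_k\|\le C(\log N)^{-1/2}$.

*Case (G).* All moments are finite, so (B.1)–(B.4) remain valid. Let $\mathcal P$ be the space of polynomials in $\boldsymbol\xi$ of degree at most $\kappa+1$. A linear change of variables turns the state into independent Ornstein–Uhlenbeck processes whose rates are the eigenvalues of $\mathbf B$. Products of Hermite polynomials diagonalise $L$. Hence $\mathcal P$ is invariant, and on $\mathcal P$

$$0\le-L\le(\kappa+1)K,\qquad\|R^N\|_{\rm op}\le\varrho^N,\qquad\|L-L_N\|_{\rm op}\le C\varrho^N. \tag{B.5}$$

Gaussian hypercontractivity gives $\|F\|_{L^4}\le3^{(\kappa+1)/2}\|F\|$ for $F\in\mathcal P$, in every dimension (Janson, 1997, Chapter 5). Thus $\|FF'\|\le C\|F\|\|F'\|$ for $F,F'\in\mathcal P$.

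Since $\|m\|^2\le\mathsf EV_t^2\le C$, we obtain $\|\gamma_j\|\le C$ and, from (B.3), $\Delta_j\le C\varrho^N$. As $\gamma_k\in\mathcal P$, (B.4) bounds the bias of $\hat\Theta_{jk}$ by $C\varrho^N$. The bound (B.3), with $z_k$ in place of $m$, does the same for $\hat A_{jk}$. $\square$

**Proof of Theorem 3**. Part (i) is immediate because $\theta_j=0$ for $j\notin\mathcal S$.

For part (ii), note that $|\mathbf A|_\infty\le C$. In case (G) this follows from $A_{jj}=-2\langle z_j,Lz_j\rangle$ and (B.5). The matrix $\mathbf M$ is positive semidefinite and supported on $\mathcal S\times\mathcal S$, so

$$|\mathbf M|_1\le s\operatorname{tr}\mathbf M\le sK\,\mathsf E\Gamma(m,m)=-2sK\langle m,Lm\rangle\le Cs.$$

For every matrix $\mathbf M'$,

$$|\hat{\mathbf A}\mathbf M'\hat{\mathbf A}-\mathbf A\mathbf M'\mathbf A|_\infty\le C\epsilon_n|\mathbf M'|_1.$$

Choose $C_1$ so that $\epsilon_n+C\epsilon_n|\mathbf M|_1\le\lambda_n$. Then $\mathbf M$ is feasible in (2.4), and therefore $|\hat{\mathbf M}|_1\le|\mathbf M|_1$.

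For $\mathbf D=\hat{\mathbf M}-\mathbf M$, it follows that $|\mathbf A\mathbf D\mathbf A|_\infty\le2\lambda_n$ and $|\mathbf D|_1\le2|\mathbf D_{\mathcal S\times\mathcal S}|_1\le2s\|\mathbf D\|_F$. Consequently

$$K^{-2}\|\mathbf D\|_F^2\le\operatorname{tr}(\mathbf D^\intercal\mathbf A\mathbf D\mathbf A)\le|\mathbf D|_1|\mathbf A\mathbf D\mathbf A|_\infty\le4s\lambda_n\|\mathbf D\|_F.$$

This proves the error bound, and thresholding gives $\tilde{\mathcal S}=\mathcal S$. $\square$

**Proof of Proposition 1**. Let $J=\lceil\log n\rceil$ and $\mathcal I=[J^{-3},1/2]$. For large $n$, no polynomial $f$ of degree less than $J$ is uniformly within $1/4$ of $\log\lambda$ on $\mathcal I$. Indeed, Markov's inequality $\sup_{\mathcal I}|f'|\le2J^2|\mathcal I|^{-1}\sup_{\mathcal I}|f|$ would give $|f(2J^{-3})-f(J^{-3})|=O(\log J/J)$, whereas this difference would be at least $\log2-1/2$.

By Chebyshev's alternation theorem, the distance from a continuous function to these polynomials is attained by a signed measure of total variation one that annihilates them and is supported on $J+1$ points (DeVore and Lorentz, 1993, Chapter 3). Hence there are $\lambda_k=e^{-\mu_k}\in\mathcal I$ and weights $w_k$, $0\le k\le J$, with

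$$\sum_k|w_k|=1,\qquad\sum_kw_k\lambda_k^l=0\quad(0\le l<J),\qquad\sum_kw_k\mu_k\ge\tfrac14.$$

Put $\sigma=1/(3\log J)$, so that $\log2\le\mu_k\le1/\sigma$. Let $\boldsymbol\zeta$ have independent stationary components with $d\zeta_k=-\mu_k\zeta_k\,dh+\sigma\,dW_k$, and let $\boldsymbol\zeta'$ be an independent copy. Define

$$\bar\mu=\sum_k|w_k|\mu_k,\qquad u_k=(|w_k|\mu_k/\bar\mu)^{1/2},\qquad v_k=\mathsf{sgn}(w_k)u_k.$$

Then $\mathbf u$ and $\mathbf v$ are unit vectors with $\mathbf u^\intercal\mathbf v\ge\sigma/4$. Let $\mathbf Z$ be an orthogonal transformation of $(\boldsymbol\zeta,\boldsymbol\zeta')$ such that $Z_1=\mathbf u^\intercal\boldsymbol\zeta$, $Z_3=\mathbf v^\intercal\boldsymbol\zeta'$, and $\mathbf v^\intercal\boldsymbol\zeta$ is a combination of $Z_1$ and $Z_2$. With independent standard normal errors, take $m=\sin(\mathbf v^\intercal\boldsymbol\zeta')$ in the first model and $m=\sin(\mathbf v^\intercal\boldsymbol\zeta)$ in the second.

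In both models $\mathbf A=\sigma^2\mathbf I$ and the spectral gap is at least $\log2$. Also $\mathsf Eb_j^2\le\sigma^2\max_k\mu_k/2\le1$ and $\sigma^2|\nabla b_j|^2\le1$. So A1–A4(D) hold uniformly in $n$. In the first model $\theta_1=0$. In the second,

$$\theta_1=\sigma^4(\mathbf u^\intercal\mathbf v)^2\,\mathsf E\cos^2(\mathbf v^\intercal\boldsymbol\zeta)\ge\sigma^6/32.$$

The series $\mathbf u^\intercal\boldsymbol\zeta_t$, $\mathbf v^\intercal\boldsymbol\zeta_t$ and $\mathbf v^\intercal\boldsymbol\zeta'_t$ have equal variances and the common autocorrelation $\sum_k|w_k|\lambda_k^{|l|}$. Since $\lambda_k\le1/2$, their $n\times n$ autocorrelation matrix has eigenvalues at least $1/3$. The cross-correlation of the first two series is $\sum_kw_k\lambda_k^{|l|}$. It vanishes for $|l|<J$ and is at most $2^{-|l|}$ in absolute value otherwise.

The cross-correlation matrix thus has squared Frobenius norm at most $3n4^{-J}\to0$. By the formula for the Kullback–Leibler divergence between Gaussian laws and Pinsker's inequality, the laws of $(Z_{t1},\mathbf v^\intercal\boldsymbol\zeta_t)_{t\le n}$ and $(Z_{t1},\mathbf v^\intercal\boldsymbol\zeta'_t)_{t\le n}$ are at total variation distance $o(1)$. Taking sines and adding the errors cannot increase this distance. $\square$

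**Proof of Theorem 4**. *The set $\mathcal S$ is kept in Step 1.* The proof of Theorem 3 is deterministic. It shows that, with $\rho_n=\delta/2$ and $\lambda_n=C_1s\epsilon$, selection is exact whenever the entrywise errors are at most a sufficiently small constant $\epsilon>0$. Fix $N$ so that the biases bounded in the proof of Theorem 2 are at most $\epsilon/3$.

Some $a'\in\mathcal A_\eta$ satisfies $\|(a-a')(\mathbf Y_{t-1})\|_{L^4}\le C\eta$. By Hölder's inequality, using $a'$ changes each $\Theta^{(N)}_{jk}$ by at most $C8^N\eta$, which is at most $\epsilon/3$ for small $\eta$. Lemma 2 applies to the statistics built from $a'$ and bounds their stochastic errors by $\epsilon/3$ for large $n$. This run therefore returns $\mathcal S$.

*Omitting an active regressor increases the risk.* For $a'\in\mathcal A$ and $m'\in\mathcal M(\mathcal B)$, put $f=m-m'$. By A2,

$$\begin{aligned}\mathsf E\{Y_t-a'(\mathbf Y_{t-1})-m'(\mathbf Z_{t\mathcal B})\}^2-\mathsf E\varepsilon_t^2&=\mathsf E\{(a-a')(\mathbf Y_{t-1})+f(\mathbf Z_t)\}^2\\&\ge\mathsf E\,\mathsf{var}\{f(\mathbf Z_t)|\boldsymbol\xi_{t-1}\}\\&=\langle f,(I-P^2)f\rangle.\end{aligned} \tag{B.6}$$

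Suppose $j\in\mathcal S\setminus\mathcal B$, so that $\partial_jf=\partial_jm$. With uncorrelated shocks, the Cauchy–Schwarz inequality for $\Gamma$ gives

$$\delta\le\mathsf E\,\Gamma(f,z_j)^2\le4K\,\mathsf E\Gamma(f,f)=8K\mathcal E(f).$$

In the other case, $\delta\le\mathsf E(\partial_jf)^2\le2K\mathcal E(f)$.

For $\Lambda\ge1$ and $\mu\ge0$ we have $\mu\le2\Lambda(1-e^{-2\mu})+\mu^2/\Lambda$, as is seen by treating $\mu\le\Lambda$ and $\mu>\Lambda$ separately. Hence

$$\frac{\delta}{8K}\le\mathcal E(f)\le2\Lambda\langle f,(I-P^2)f\rangle+\frac{\|Lf\|^2}{\Lambda}.$$

By Lemma 3, $\|Lf\|\le C$. Taking $\Lambda$ large shows that (B.6) is at least $3\tau$, where $\tau>0$ depends only on $K$, $s$ and $\delta$.

*Step 3 returns $\mathcal S$.* For $\mathcal B=\mathcal S$, the minimum of the left side of (B.6) over the finite subsets is at most $C\eta^2$, which is at most $\tau/2$ for small $\eta$. Lemma 2 and a union bound over $O(p^s)$ triples $(\mathcal B,a',m')$ make every empirical risk accurate to within $\tau/4$.

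Then $\hat r(\mathcal S)\le\mathsf E\varepsilon_t^2+3\tau/4$, and $\hat r(\mathcal B)\ge\mathsf E\varepsilon_t^2-\tau/4$ for every $\mathcal B$. If $\mathcal B\not\supseteq\mathcal S$, then $\hat r(\mathcal B)\ge\mathsf E\varepsilon_t^2+11\tau/4$. So $\mathcal S$ qualifies in Step 3, and every qualifying set contains it. The total failure probability is at most $Cp^{s+2}\exp(-n^{\delta_0+\nu})\le\exp(-n^{\delta_0})$ for large $n$. The cost bounds hold because $N$ and the sizes of the finite subsets are constants. $\square$

**Proof of Theorem 5**. Write $P=P_u$, and take inner products in $L^2(\pi_u)$.

If $q$ does not depend on $x$, then $x_t$ and $(\mathbf u_t,Y_t,\mathbf Y_{t-1})$ evolve independently given their joint state at time $-n$. A stationary chain with a positive transition density converges in total variation to its stationary law from almost every starting point. Letting $n\to\infty$ shows that the two series are independent.

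Conversely, suppose that $\{x_t\}$ and $\{Y_t\}$ are independent. Fix a bounded function $g$ with $\int g\,d\pi_x=0$, and put

$$Q_e(\mathbf u)=\int q_e(x,\mathbf u)\,d\pi_x(x),\qquad D_e(\mathbf u)=\int q_e(x,\mathbf u)g(x)\,d\pi_x(x).$$

We regard these also as multiplication operators. It suffices to prove that $D_e=0$ for all $e$ and all such $g$.

*A family of identities.* Let $k$ be the transition density of $x_t$. For a non-empty $J\subseteq\{1,\ldots,n\}$, the variable

$$W=\prod_{t\in J}g(x_t)\Big/\prod_{t=1}^nk(x_{t-1},x_t)$$

is integrable with mean zero. By independence, $\mathsf E\{W\Phi(\mathbf Y_0,Y_1,\ldots,Y_n)\}=0$ for every bounded measurable $\Phi$.

Write this expectation using the transition densities. The factors $k$ cancel, and integration over $x_1,\ldots,x_n$ leaves

$$\langle f,\,F_1PF_2P\cdots PF_n1\rangle=0 \tag{B.7}$$

for almost every value of $\mathbf Y_0$ and almost all $y_1,\ldots,y_n$. Here $e_t=(y_t,\ldots,y_{t-d})$, $F_t=D_{e_t}$ for $t\in J$, and $F_t=Q_{e_t}$ otherwise. The function $f$ is the conditional density of $\mathbf u_1$ given $\mathbf Y_0$. It is bounded, because the joint density of $(\mathbf u_1,\mathbf Y_0)$ is at most $\|q\|_\infty^d$.

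Fix one value of $\mathbf Y_0$ that works for all $n$ and $J$. By continuity, (B.7) then holds for all $y_1,\ldots,y_n$. We may use the first $d+1$ steps to reach any prescribed lag vector, and absorb their factors $Q_{e_t}P$ into $f$. Thus, for *every* initial lag vector, (B.7) holds for all continuations and all non-empty $J$, with some bounded $f$ that is strictly positive almost everywhere.

*Case (a).* Given $e$, choose a sequence $y_t$ of period $d+1$ with $e_1=e$. The matrix

$$\mathcal J=PQ_{e_2}\cdots PQ_{e_{d+1}}PQ_e$$

is nonsingular. Taking $n=1+l(d+1)$ and $J=\{1,n\}$ in (B.7) gives

$$\langle f,\,D_e\,\mathcal J^l(D_e/Q_e)\rangle=0,\qquad l\ge1.$$

By the Cayley–Hamilton theorem, the identity matrix is a linear combination of positive powers of $\mathcal J$. Hence $\langle f,D_e^2/Q_e\rangle=0$, and so $D_e=0$.

*Case (b).* Suppose that $D_v\ne0$ for some $v\in\mathbb R^{d+1}$. The map $h\mapsto D_{hv}$ is analytic on $\mathbb R$ and not identically zero. So there is an integer $r\ge0$ such that $h^{-r}D_{hv}\to D_*\ne0$ in $L^\infty(\pi_u)$ as $h\to0$.

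Start from the zero lag vector. Take even integers $i,l>d$, and let $n=2i+l+1$ and $J=\{i+1,i+l+1\}$. The two windows of length $d+1$ ending at the times in $J$ are disjoint. Set both equal to $hv$ and all other $y_t$ equal to zero. Divide (B.7) by $h^{2r}$ and let $h\to0$. With $Q=Q_{\mathbf 0}$, this gives

$$\langle f,\,(QP)^iD_*(PQ)^{l-1}PD_*(PQ)^i1\rangle=0.$$

In terms of $\mathcal T=Q^{1/2}PQ^{1/2}$ and $H=D_*/Q$, the identity reads

$$\langle\mathcal T^iQ^{1/2}f,\ H\mathcal T^lH\,\mathcal T^iQ^{1/2}1\rangle=0. \tag{B.8}$$

The operator $\mathcal T$ is compact, self-adjoint and injective, and it has a strictly positive kernel. By the Perron–Frobenius theorem for positivity improving operators (Reed and Simon, 1978, Theorem XIII.43), the largest eigenvalue of $\mathcal T^2$ is simple and has an eigenfunction $\varphi>0$. Along even $i$, therefore, $\mathcal T^i/\|\mathcal T\|_{\rm op}^i$ converges to the projection on $\varphi$.

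Both $Q^{1/2}f$ and $Q^{1/2}1$ have positive inner product with $\varphi$. Passing to the limit in (B.8) yields $\|\mathcal T^{l/2}H\varphi\|^2=0$. Injectivity gives $H\varphi=0$, which contradicts $D_*\ne0$. $\square$

**Proof of Corollary 1**. For $j\notin\mathcal S$, all the population covariances vanish. Rational rectangles determine finite-dimensional laws, so by Theorem 5 each $j\in\mathcal S$ has a non-zero covariance at some fixed place in the enumeration. By Lemma 2 and a union bound, all the sample covariances used are within $Cn^{-\nu}$ of their population values, with probability tending to one. The threshold $n^{-\nu/2}$ separates the two groups for large $n$. $\square$

**Proof of Proposition 2**. Let $\tilde{\mathbf B}=\boldsymbol\Sigma^{-1/2}\mathbf B\boldsymbol\Sigma^{1/2}$. Identify the $k$-th Hermite space of $\boldsymbol\Sigma^{-1/2}\boldsymbol\xi$ with the symmetric $k$-tensors. On this space $e^{hL}$ acts as the $k$-th tensor power of $e^{-h\tilde{\mathbf B}^\intercal}$, so $L$ has norm at most $k\|\tilde{\mathbf B}\|_{\rm op}$.

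On $\mathcal P$ we thus have $\|L\|_{\rm op}\le b_0<\log2$ and $\|R\|_{\rm op}\le\varrho<1$. The logarithmic series $L=-\sum_{k\ge1}R^k/k$ is then valid on $\mathcal P$, and the two norm bounds in (B.5) follow.

The time-reversed process is an Ornstein–Uhlenbeck process with $\tilde{\mathbf B}^\intercal$ in place of $\tilde{\mathbf B}$. It has the same $\bar{\mathbf A}=\mathbf B\boldsymbol\Sigma+\boldsymbol\Sigma\mathbf B^\intercal$, and hence the same $\Gamma$. So (B.2) holds with its first $\Gamma_N$ computed from the reversed process, to which the same bounds apply. Since $\|I-R^N\|_{\rm op}\le2$ on $\mathcal P$, (B.4) holds with an extra factor of two. The remaining steps in the proofs of Theorems 2 and 3 for case (G) use only these norm bounds and stationarity. $\square$
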